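# A short proof of a corrected convergence theorem for multiple-set split feasibility problems with asymptotically strictly pseudo-nonspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak convergence theorem of Quan and Chang (J. Inequal. Appl. 2014:69, Theorem 3.1) is false as printed. We give counterexamples and a short, self-contained proof of a corrected theorem. Suppose that the problem has a solution, that the asymptotic constants satisfy $\sum(k_m-1)<\infty$, and that the relaxation parameters stay away from the ends of their interval. Then the original iteration converges weakly, and its limit is a solution if the strictness constants are less than $1/N$, where $N$ is the size of each family. If the exponent $n$ in the iteration is replaced by $\lceil n/N\rceil$, this last restriction is unnecessary. None of the added conditions can be deleted, and the original Lipschitz hypothesis is not needed.

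**MSC:** 47H09; 47J25

**Keywords:** multiple-set split feasibility; asymptotically strictly pseudo-nonspreading mapping; weak convergence; counterexample

## 1 Introduction

All Hilbert spaces in this paper are real. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

The split feasibility problem goes back to Censor and Elfving [1], and its multiple-set version to Censor *et al.* [2]. We consider its fixed point form. Given Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and mappings $S_j:H_1\to H_1$ and $T_j:H_2\to H_2$, one seeks a point of

$$\Gamma=\{x\in H_1:\ S_jx=x,\ T_jAx=Ax\ \text{ for }1\le j\le N\}.\tag{1.1}$$

Moudafi [3] treated one pair of demicontractive mappings, and Tang, Peng and Liu [4] gave a cyclic algorithm for finite families. Wang and Cui [5] simplified the proof in [4] and removed its continuity assumption. Cegielski [6] derived Moudafi's theorem from rules for composing operators. These results do not cover iterations with growing powers of the mappings. For asymptotically strict pseudo-contractions, such iterations were studied by Kim and Xu [7] and, in the split setting, by Chang *et al.* [8].

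Building on Osilike and Isiogugu [9], Quan and Chang [10] considered the following class. Ma and Wang [11] also studied it and proved a demiclosedness principle.

**Definition 1.1** [10] Let $\kappa\in[0,1)$, and let $k_m\ge1$ with $k_m\to1$. A self-mapping $R$ of a Hilbert space is *$\kappa$-asymptotically strictly pseudo-nonspreading* with sequence $\{k_m\}$ if, for all $x,y$ and all $m\ge1$,

$$\|R^mx-R^my\|^2\le k_m\|x-y\|^2+\kappa\|a-b\|^2+2\langle a,b\rangle,\tag{1.2}$$

where $a=x-R^mx$ and $b=y-R^my$.

Inequality (1.2) persists when $\kappa$ or $k_m$ is increased, so finitely many mappings can be given common constants by taking maxima. Our standing hypothesis is the following.

**(H)** Each $T_j$ is $\kappa$-asymptotically and each $S_j$ is $\varrho$-asymptotically strictly pseudo-nonspreading, with sequence $\{k_m\}$. Moreover $\Gamma\ne\emptyset$, $\gamma>0$, $\gamma\|A\|^2<1-\kappa$, and $\alpha_n\in(0,1-\varrho]$.

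Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. For $x_1\in H_1$ and positive integers $m_n$, define

$$\begin{cases}u_n=x_n+\gamma A^*\big(T_{[n]}^{m_n}-I\big)Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{[n]}^{m_n}u_n.\end{cases}\tag{1.3}$$

Theorem 3.1 of [10] asserts that $\{x_n\}$ converges weakly to a point of $\Gamma$ if (H) holds, $m_n=n$, and the mappings are uniformly Lipschitzian (all their powers share a Lipschitz constant). **This assertion is false, so it cannot be proved as printed.**

In the counterexamples below, $H_1=H_2$, $A=I$, $\gamma=1/4$, $0\in\Gamma$, and all mappings are uniformly Lipschitzian. Since $\frac12\|a-b\|^2+2\langle a,b\rangle=\frac12\|a+b\|^2$, any mapping with $\|R^mx-R^my\|^2\le k_m\|x-y\|^2$ satisfies (1.2) with $\kappa=1/2$.

**Example 1.2** (the exponents) Let $N\ge2$ and $H_1=\mathbb R^2$. Let $S_N$ be the rotation through $2\pi/N$, and let all the other mappings be the identity. Then we may take $k_m=1$, $\kappa=0$ and $\varrho=1/2$, and $\Gamma=\{0\}$. With $m_n=n$, the rotation is only ever raised to multiples of $N$. Hence $x_n=x_1$ for all $n$, whatever the $\alpha_n$, and the assertion fails for every $x_1\ne0$.

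**Example 1.3** (the relaxation parameters) Let $H_1=\mathbb R$, $T_j=I$, $k_m=1$, $\kappa=\varrho=0$ and $x_1=1$.

(i) Take $N=1$ and $S_1=0$, for which (1.2) reads $0\le x^2+y^2$. With $\alpha_n=(n+1)^{-2}$ we get $x_n\to\prod_{l\ge2}(1-l^{-2})=1/2$, whereas $\Gamma=\{0\}$.

(ii) Take $N=2$, $S_1x=-|x|$ and $S_2x=|x|$. Each $S_j$ is idempotent and nonexpansive, and $x-S_jx$ does not change sign, so (1.2) holds. With $\alpha_n=1=1-\varrho$ we get $x_n=(-1)^{n-1}$.

**Example 1.4** (the constants $k_m$) Let $N=1$, $m_n=n$ and $\alpha_n=1/4$. For integers $r\ge1$ put

$$P_r=\begin{pmatrix}1&1/r\\0&0\end{pmatrix},\qquad G_r=\tfrac34I+\tfrac14P_r .$$

Then $P_r^2=P_r$ and $\|P_r\|^2=1+r^{-2}$. The first row of $G_r$ has length greater than $1$, so $\|(G_rG_r^*)^{n_r}\|=\|G_r\|^{2n_r}>r$ for some $n_r$.

For the pair $S_1=\theta P_r$, $T_1=\theta P_r^*$, step $n$ of (1.3) is multiplication by

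$$\big(\tfrac34I+\tfrac14\theta^nP_r\big)\big(\tfrac34I+\tfrac14\theta^nP_r^*\big),$$

which tends to $G_rG_r^*$ as $\theta\to1$. We can therefore choose $\theta=\theta_r\in(0,1)$ so that the product of the first $n_r$ steps has norm greater than $r$.

Now take $S_1=\bigoplus_r\theta_rP_r$ and $T_1=S_1^*$ on $\ell^2(\mathbb R^2)$. The numbers

$$\|S_1^m\|^2=\|T_1^m\|^2=\sup_r\theta_r^{2m}(1+r^{-2})$$

are at most $2$ and have upper limit at most $1$. Thus (H) holds with $\kappa=\varrho=1/2$ and $k_m=\max\{1,\|S_1^m\|^2\}$. The linear operators $x_1\mapsto x_n$ have unbounded norms. By the uniform boundedness principle, some $x_1$ generates an unbounded sequence, which cannot converge weakly.

The examples correspond to three errors in [10]. Step (IV) there uses a residual estimate for $S_j$ at the index $iN+j-1$, where a different mapping is active if $N\ge2$. Formula (3.13) is inferred from an estimate whose coefficient need not stay away from zero. Finally, $k_n$ is omitted in deriving (3.3) and (3.6).

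In view of Examples 1.3 and 1.4 we impose two conditions:

**(C1)** $\sum_{m\ge1}(k_m-1)<\infty$;

**(C2)** $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1-\varrho$.

Our aim is a short convergence proof under (H), (C1) and (C2). It covers both the original exponent $m_n=n$ and the cycle number $m_n=\lceil n/N\rceil$. The latter is a standard choice in cyclic fixed point algorithms; see Qin *et al.* [12].

The simplification comes from two lemmas. Lemma 2.1 handles both lines of (1.3) with one estimate. Lemma 2.2 identifies weak cluster points directly from the residuals that the iteration controls. It replaces both the Lipschitz estimates and the separate demiclosedness principle in [10].

Several ingredients are known. Lemma 2.1 is the usual Landweber estimate [3, 6] with the factor $k_m$ retained. Showing first that high powers of $R$ almost fix a weak limit is the device used in [7] and [10, Lemma 2.3]. The uniqueness argument for the weak cluster point is Opial's [13]. Inequality (2.2) resembles condition (E) of [14] and takes the place of the Lipschitz bound in [7]. We prove all of these in the form in which we use them.

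## 2 Preliminaries

In this section $R$ is a $\kappa$-asymptotically strictly pseudo-nonspreading mapping on a Hilbert space $H$. Since $R^mx-R^my=(x-y)-(a-b)$, inequality (1.2) is equivalent to

$$(1-\kappa)\|a-b\|^2\le(k_m-1)\|x-y\|^2+2\langle x-y,a-b\rangle+2\langle a,b\rangle.\tag{2.1}$$

We record two consequences. First, put $\delta=\|x-y\|+\|a\|$. Writing $\langle a,b\rangle=\|a\|^2-\langle a,a-b\rangle$ in (2.1) gives

$$(1-\kappa)\|a-b\|^2\le(k_m+1)\delta^2+2\delta\|a-b\|.$$

As $\{k_m\}$ is bounded, $\|a-b\|$ is at most a constant times $\delta$, and hence so is $\|b\|$. Thus there is a constant $L$, independent of $m,x,y$, such that

$$\|y-R^my\|\le L\big(\|x-y\|+\|x-R^mx\|\big).\tag{2.2}$$

Second, suppose that $v_i\rightharpoonup z$, that $v_i-R^{l_i}v_i\to0$, and that $b=z-R^{l_i}z$ does not depend on $i$. With $x=v_i$, $y=z$ and $m=l_i$, both inner products in (2.1) tend to zero. Therefore

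$$(1-\kappa)\|b\|^2\le\limsup_{i\to\infty}\,(k_{l_i}-1)\|v_i-z\|^2.\tag{2.3}$$

**Lemma 2.1** *Let $B:H_1\to H$ be bounded and linear, let $t\ge0$ with $t\|B\|^2\le1$, and let $R^mBp=Bp$. For $x\in H_1$ and $a=(I-R^m)Bx$,*

$$\|x-tB^*a-p\|^2\le k_m\|x-p\|^2-t\big(1-\kappa-t\|B\|^2\big)\|a\|^2.$$

*Proof* The left side is at most $\|x-p\|^2-2t\langle Bx-Bp,a\rangle+t^2\|B\|^2\|a\|^2$. For the pair $Bx,Bp$ we have $b=0$ in (2.1), so

$$-2\langle Bx-Bp,a\rangle\le(k_m-1)\|B\|^2\|x-p\|^2-(1-\kappa)\|a\|^2.$$

Substitute this and use $t\|B\|^2\le1$. □

**Lemma 2.2** *Let $e,d\ge1$ be integers. If $y_{i+1}-y_i\to0$ and $y_i-R^{e+id}y_i\to0$, then every weak cluster point $z$ of $\{y_i\}$ satisfies $R^dz=R^ez=z$.*

*Proof* Put $w_i=R^{e+id}y_i$, so that $w_i-y_i\to0$. Fix $r\ge1$. Inequality (2.2) with $x=y_{i+r}$, $y=y_i$ and $m=e+(i+r)d$ gives $y_i-R^{rd}w_i\to0$. Hence

$$w_i-R^{rd}w_i\to0\qquad(i\to\infty).\tag{2.4}$$

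Now restrict $i$ to a subsequence along which $y_i\rightharpoonup z$, and so $w_i\rightharpoonup z$. By (2.3) with $v_i=w_i$ and $l_i=rd$,

$$(1-\kappa)\|z-R^{rd}z\|^2\le(k_{rd}-1)\limsup_i\|w_i-z\|^2 .$$

The upper limit is finite and independent of $r$, so $R^{rd}z\to z$ as $r\to\infty$. By (2.2) with $x=R^{rd}z$, $y=z$ and $m=d$,

$$\|z-R^dz\|\le L\big(\|R^{rd}z-z\|+\|R^{rd}z-R^{(r+1)d}z\|\big)\to0 .$$

Thus $R^dz=z$. Consequently $z-R^{e+id}z=z-R^ez$ for all $i$, and (2.3) with $v_i=y_i$ and $l_i=e+id$ gives $R^ez=z$. □

The next lemma is not needed for convergence. It serves only to exclude periodic points such as those in Example 1.2.

**Lemma 2.3** *If $\kappa<1/N$ and $R^Nz=z$, then $Rz=z$.*

*Proof* With indices modulo $N$, put $z_i=R^iz$, $a_i=z_i-z_{i+1}$ and $E=\sum_i\|a_i\|^2$. Letting $m\to\infty$ in (1.2) through integers $m\equiv1\pmod N$ gives

$$\|z_{i+1}-z_{j+1}\|^2-\|z_i-z_j\|^2\le\kappa\|a_i-a_j\|^2+2\langle a_i,a_j\rangle .$$

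Sum over the ordered pairs $i\ne j$. The left sides sum to $0$. Since $\sum_ia_i=0$, the right sides sum to $2\kappa NE-2E$. As $\kappa N<1$, we get $E=0$. □

## 3 Main results

To describe the limits of the original iteration, put

$$\Gamma_N=\{x\in H_1:\ S_j^jx=S_j^Nx=x,\ \ T_j^jAx=T_j^NAx=Ax\ \text{ for }1\le j\le N\}\supseteq\Gamma .$$

**Theorem 3.1** *Assume* (H), (C1) *and* (C2), *and let $\{x_n\}$ be generated by* (1.3) *from any $x_1\in H_1$.*

(a) *If $m_n=\lceil n/N\rceil$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

(b) *If $m_n=n$, then $\{x_n\}$ converges weakly to a point of $\Gamma_N$.*

(c) *If $\max\{\kappa,\varrho\}<1/N$, in particular if $N=1$, then $\Gamma_N=\Gamma$, so the limit in* (b) *lies in $\Gamma$.*

*Proof* Part (c) follows from Lemma 2.3. We prove (a) and (b) together, setting

$$(e_j,d,\Omega)=(1,1,\Gamma)\ \text{ in case (a)},\qquad(e_j,d,\Omega)=(j,N,\Gamma_N)\ \text{ in case (b)}.$$

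In both cases $m_{j+iN}=e_j+id$ for $1\le j\le N$ and $i\ge0$. The nonempty set $\Omega$ consists of the points $p$ such that, for every $j$, the mappings $S_j^{e_j},S_j^d$ fix $p$ and the mappings $T_j^{e_j},T_j^d$ fix $Ap$.

(I) *Distances to points of $\Omega$ converge, and the residuals vanish.* Let $p\in\Omega$, and put

$$a_n=\big(I-T_{[n]}^{m_n}\big)Ax_n,\qquad b_n=\big(I-S_{[n]}^{m_n}\big)u_n .$$

Then $u_n=x_n-\gamma A^*a_n$ and $x_{n+1}=u_n-\alpha_nb_n$. Apply Lemma 2.1 with $(R,B,t)=(T_{[n]},A,\gamma)$ and then with $(R,B,t)=(S_{[n]},I,\alpha_n)$. By (H) and (C2), there is $c>0$ such that, for all large $n$,

$$\|x_{n+1}-p\|^2\le k_{m_n}^2\|x_n-p\|^2-c\big(\|a_n\|^2+\|b_n\|^2\big).$$

Each exponent occurs at most $N$ times, so by (C1) the products $\pi_n=\prod_{l\ge n}k_{m_l}^2$ are finite and decrease to $1$. Multiplying by $\pi_{n+1}\ge1$ yields

$$\pi_{n+1}\|x_{n+1}-p\|^2\le\pi_n\|x_n-p\|^2-c\big(\|a_n\|^2+\|b_n\|^2\big).$$

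Hence $\|x_n-p\|$ converges, $a_n\to0$ and $b_n\to0$. In particular $\{x_n\}$ is bounded, $u_n-x_n\to0$ and $x_{n+1}-x_n\to0$.

(II) *Every weak cluster point $z$ of $\{x_n\}$ lies in $\Omega$.* Fix $j$. Since $x_{n+1}-x_n\to0$, shifting each index of a subsequence by less than $N$ does not change its weak limit. So $z$ is a weak cluster point of $\{x_{j+iN}\}_i$ and of $\{u_{j+iN}\}_i$, and $Az$ is one of $\{Ax_{j+iN}\}_i$. By (I), Lemma 2.2 with $e=e_j$ applies to $S_j$ with $y_i=u_{j+iN}$, and to $T_j$ with $y_i=Ax_{j+iN}$. Thus $z\in\Omega$.

(III) *The weak cluster point is unique.* If $z,z'$ are weak cluster points, then by (I) and (II) the sequence

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. A bounded sequence in a Hilbert space with only one weak cluster point converges weakly to it. □

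**Remark 3.2** For $m_n=n$, an iteration started in $\Gamma_N$ is constant. Thus $\Gamma_N$ is exactly the set of possible limits in (b). Under (H), (C1) and (C2), the conclusion of [10, Theorem 3.1] therefore holds for every starting point if and only if $\Gamma_N=\Gamma$.

Examples 1.3 and 1.4 apply to both choices of exponent and satisfy $\max\{\kappa,\varrho\}<1/N$. They show that neither (C1) nor either strict inequality in (C2) can be deleted. Example 1.2 shows that the hypothesis of (c) cannot be deleted for any $N\ge2$, and that its constant is sharp for $N=2$.

A mapping $U$ is *semicompact* if every bounded sequence $\{w_i\}$ with $w_i-Uw_i\to0$ has a norm convergent subsequence.

**Theorem 3.3** *In Theorem 3.1*(a), *the convergence is strong if some $S_j$ is semicompact. In Theorem 3.1*(b), *it is strong if some $S_j^N$ is semicompact.*

*Proof* In the notation above, $S_j^d$ is semicompact. Let $x^*\in\Omega$ be the weak limit, and put $w_i=S_j^{e_j+id}u_{j+iN}$. Step (I) gives $w_i-x_{j+iN}\to0$, and (2.4) gives $w_i-S_j^dw_i\to0$. Hence a subsequence of $\{x_n\}$ converges in norm, necessarily to $x^*$. Since $\|x_n-x^*\|$ converges, its limit is $0$. □

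## 4 Applications

The same argument applies to the mappings of [7, 8]. A *$\kappa$-asymptotically strict pseudo-contraction* is defined as in Definition 1.1, with the term $2\langle a,b\rangle$ removed from (1.2).

**Theorem 4.1** *Assume* (C1), (C2) *and* (H), *except that the $T_j$ and $S_j$ are now $\kappa$- and $\varrho$-asymptotically strict pseudo-contractions, respectively. Then parts* (a) *and* (b) *of Theorem 3.1 hold, and so does Theorem 3.3.*

*Proof* Inequality (2.1) now holds without its last term. That term was zero in Lemma 2.1, tended to zero in (2.3), and was bounded above by a nonnegative quantity in the derivation of (2.2). So (2.2), (2.3) and Lemmas 2.1 and 2.2 remain valid. The proofs in question use nothing else about the mappings. □

Part (c) does not carry over, because the rotation in Example 1.2 is a $0$-asymptotically strict pseudo-contraction.
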